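# The Capacity of Gaussian Lookahead Relay Channels with Weak Relay Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a Gaussian relay channel is studied when the relay observes the transmitted codeword in independent Gaussian noise, either without delay or noncausally. Let $s_d$ and $s_r$ be the signal-to-noise ratios of the direct link and of the relay's observation. If $s_d\ge 4+6s_r$, amplify–forward with power control is shown to achieve capacity at every relay power. If merely $s_d>s_r$, it achieves capacity at all sufficiently small relay powers. For a relay with a noiseless digital link to the receiver, compress–forward is shown to achieve capacity at every link rate if $s_d\ge 2+6s_r$. Except in the previously known extreme cases, these capacities lie strictly below the cutset bound.

## I. Introduction

A transmitter sends a codeword over a Gaussian channel. A relay sees a noisy copy of the codeword and adds a signal of limited power to the channel. It may amplify, quantize, hash, or partially decode what it has seen, and the codebook may be designed to support any of these operations. We ask for the largest rate of reliable communication.

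Bandemer, Tian, and Shamai [1] name this situation as a motivation for state amplification with noisy observations, which extends the problem of Sutivong *et al.* [2]. In their model, the signal to be amplified is an i.i.d. Gaussian state, and performance is measured by quadratic distortion. When the helper has no message of its own, Tian [3] showed by a noise partition that analog transmission with power control is optimal. That argument depends on the state being Gaussian, so it does not cover a codeword with an arbitrary distribution.

With a codeword in place of the state, the model becomes the lookahead relay channel of El Gamal, Hassanpour, and Mammen [4]; see also [5, Ch. 16]. Two extreme cases are known. Amplify–forward meets the cutset bound when the relay power exceeds a threshold, and noncausal decode–forward meets it when the relay's observation is sufficiently strong. Wang and Naghshvar [6] improved the general inner and outer bounds and found the capacity of a degraded class.

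A closely related model is the primitive relay channel [8], in which the relay has a digital link to the receiver. Wu, Barnes, and Özgür [9] and El Gamal, Gohari, and Nair [10] gave outer bounds for the Gaussian case that improve on the cutset bound. These bounds leave a gap to the compress–forward rate [7].

In this work, we determine the capacity of both models when the relay's observation is weak.

* For $s_d\ge4+6s_r$, the analog scheme achieves the capacity of the lookahead channel at all relay powers (Theorem 1).
* For $s_d\ge 2+6s_r$, compress–forward achieves the capacity of the primitive channel at all link rates (Theorem 2).
* For $s_d>s_r$, the analog scheme achieves the capacity of the lookahead channel at all sufficiently small relay powers (Theorem 3).

No restriction other than power is placed on the codebook. The first two results follow from a new extremal inequality (Lemma 1). It bounds the information that a relay conveys about the codeword in terms of the information that it conveys about its own noise.

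Section II defines the problem. Sections III and IV contain the inner and outer bounds, and Section V gives examples and the cases that remain open. The extremal inequality is proved in the Appendix.

## II. Problem definition

The transmitter maps a uniformly distributed message $M\in\{1:\lceil e^{nR}\rceil\}$ to a codeword $S\in\mathbb R^n$. The relay and the receiver observe
$$V=S+U,\qquad Y=S+X+Z,$$
where $U\sim \mathrm N(0,\sigma_u^2I)$, $Z\sim\mathrm N(0,NI)$, and $M$ are independent. The power constraints are $\mathsf E|S|^2\le nQ$ and $\mathsf E|X|^2\le nP$, with $Q,N,\sigma_u^2>0$.

A *noncausal* relay sends $X=f(V)$ for an arbitrary measurable map $f$. For a relay *without delay*, $X_i$ may depend only on $V_1,\dots,V_i$. The capacity $C(P)$ is the supremum of the rates at which $M$ can be recovered from $Y$ with vanishing error probability. Our inner bound uses a relay without delay and our outer bounds allow a noncausal relay, so the theorems apply to both.

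Define
$$s_d=Q/N,\qquad s_r=Q/\sigma_u^2,\qquad s_p=P/N.$$
By scaling all signals, we assume $\sigma_u^2=1$ from now on, and we write $q=1/Q$. Logarithms are natural, and $\mathsf C(x)=\frac12\log(1+x)$.

For random vectors in $\mathbb R^n$, let
$$\langle A,B\rangle=\tfrac1n\mathsf E[A^{\mathrm T}B],\qquad \|A\|^2=\langle A,A\rangle .$$
We normalize mutual information and differential entropy as
$$\mathcal I=\tfrac2n I,\qquad \mathcal H=\tfrac2nh-\log(2\pi e).$$
The maximum entropy bound then reads $\mathcal H(A\mid B)\le\log\|A-\varphi(B)\|^2$ for every function $\varphi$. By Fano's inequality, an upper bound on $\mathcal I(S;Y)$ that holds for all $n$, $S$, and $f$ within the power constraints is an upper bound on $2C(P)$.

Since $Y$ is a function of $(V,S+Z)$, and since $\|Y\|^2\le(\sqrt Q+\sqrt P)^2+N$, we have the cutset bound
$$C(P)\le\min\Bigl\{\mathsf C(s_d+s_r),\ \mathsf C\bigl((\sqrt{s_d}+\sqrt{s_p})^2\bigr)\Bigr\}.\tag{1}$$

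## III. Inner bound

Let
$$g=\min\Bigl\{\sqrt{P/(1+Q)},\ N\Bigr\},\qquad R_{\rm AF}(P)=\mathsf C\Bigl(\frac{(1+g)^2Q}{g^2+N}\Bigr).\tag{2}$$
The following bound is known [4].

**Proposition 1.** For all parameter values, $C(P)\ge R_{\rm AF}(P)$.

*Proof.* The relay sends $X_i=gV_i$, which satisfies its power constraint. The resulting channel $Y_i=(1+g)S_i+gU_i+Z_i$ is memoryless and Gaussian, with capacity (2). ∎

*Remark 1.* Let $P_*=N^2(1+Q)$. For $P\ge P_*$, the relay uses only power $P_*$, and (2) equals the first term of (1). For $P=0$, it equals the second term. For $0<P<P_*$, it is strictly smaller than both.

## IV. Outer bounds

We first state the extremal inequality. For a random vector $S$ with $\|S\|^2\le Q$, let $\operatorname{mmse}(\gamma)$ be the minimum mean square error per coordinate in estimating $S$ from an observation in white Gaussian noise of variance $1/\gamma$. Define
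$$\chi(\gamma)=(q+\gamma)-(q+\gamma)^2\operatorname{mmse}(\gamma).\tag{3}$$
Linear estimation shows that $\chi\ge0$, and $\chi$ vanishes for $S\sim\mathrm N(0,QI)$. Thus $\chi$ measures how much easier $S$ is to estimate than a Gaussian vector.

**Lemma 1.** Let $\|S\|^2\le Q$, $V=S+U$, and $J=S+Z_1$, where $S$, $U\sim\mathrm N(0,I)$, and $Z_1\sim\mathrm N(0,\gamma_1^{-1}I)$ are independent. Let $W$ be conditionally independent of $(S,J)$ given $V$. Suppose that $\gamma_1\ge6+2q$. For $j\in[0,1)$, set
$$\Pi_1=q+\gamma_1+j,\qquad \lambda=\frac{1-j}{\Pi_1},\qquad \varepsilon=\frac1{q+2+j}-\frac{3-j}{\Pi_1}.$$
Then $\varepsilon\ge0$, and
$$\mathcal I(S;J,W)\le\log(Q\Pi_1)+\lambda\bigl[\mathcal I(V;W\mid S)+\log(1-j)\bigr]-\varepsilon\chi(1).\tag{4}$$

Equality holds when $S\sim \mathrm N(0,QI)$ and $W$ is $V$ plus independent white Gaussian noise of variance $(1-j)/j$. For Gaussian $S$, inequalities of this kind follow from the entropy power inequality, as in [11]. The content of the lemma is that no other distribution of $S$, in any dimension, does better.

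**Theorem 1.** If $s_d\ge4+6s_r$, then $C(P)=R_{\rm AF}(P)$ for every $P\ge0$.

*Proof.* By Remark 1, we may assume $0<g<N$ and $P=g^2(1+Q)$. For a given code, let
$$\Gamma=\mathcal I(S;Y)-2R_{\rm AF}(P),\qquad \ell=\mathcal H(Y\mid S)-\log(g^2+N).$$
We derive two bounds on $\Gamma$, one increasing and one decreasing in $\ell$.

*First bound.* We partition the receiver noise as in [1], [3], but here one part is assigned to the relay's signal. Write $Z=Z_1+Z_2$ with independent Gaussian components of variances
$$N_1=\frac{g^2+N}{1+g},\qquad N_2=\frac{g(N-g)}{1+g}.$$
Let $J=S+Z_1$ and $W=X+Z_2$, so that $Y=J+W$. Take $\gamma_1=1/N_1$ and $j=g/N_1$. Then
$$1-j=\frac{N_2}{gN_1}>0,\qquad \log(Q\Pi_1)=2R_{\rm AF}(P),\qquad \gamma_1\ge\frac1N\ge6+4q,\tag{5}$$
where the last inequality is the hypothesis of the theorem.

Since $\mathcal H(Y\mid S)=\mathcal H(W+Z_1\mid S)$, the conditional entropy power inequality [5] gives
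$$e^{\mathcal H(W\mid S)}\le e^{\mathcal H(Y\mid S)}-N_1=N_1\bigl((1+g)e^\ell-1\bigr).$$
Therefore,
$$\begin{aligned}
\mathcal I(V;W\mid S)+\log(1-j)&=\mathcal H(W\mid S)-\log(gN_1)\\
&\le\log\frac{(1+g)e^\ell-1}{g}\ \overset{(a)}{\le}\ \frac{1+g}{g}\,\ell,
\end{aligned}$$
where (a) bounds a concave function of $\ell$ by its tangent at zero. Let $\mu=\lambda(1+g)/g$. By data processing and Lemma 1,
$$\Gamma\le\mu\ell-\varepsilon\chi(1).\tag{6}$$

*Second bound.* By (3),
$$\|\mathsf E[S\mid V]\|^2=\|S\|^2-\operatorname{mmse}(1)\le\frac{Q}{1+q}+\frac{\chi(1)}{(1+q)^2}.$$
Since $X$ is a function of $V$,
$$\begin{aligned}
2\langle S,X\rangle=2\langle\mathsf E[S\mid V],X\rangle
&\le g(1+q)\|\mathsf E[S\mid V]\|^2+\frac{P}{g(1+q)}\\
&\le2gQ+\frac{g\chi(1)}{1+q}.
\end{aligned}$$
Let $\sigma^2=(1+g)^2Q+g^2+N$. It follows that $\|Y\|^2\le\sigma^2+g\chi(1)/(1+q)$. Since $2R_{\rm AF}(P)=\log(\sigma^2/(g^2+N))$, the maximum entropy bound yields
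$$\Gamma\le-\ell+\frac{g\chi(1)}{(1+q)\sigma^2}.\tag{7}$$

*Combination.* Add $\mu$ times (7) to (6) and use $\sigma^2\ge(1+g)Q$. This gives
$$(1+\mu)\Gamma\le\Bigl(\frac{\lambda q}{1+q}-\varepsilon\Bigr)\chi(1).$$
The coefficient of $\chi(1)$ is nonpositive if
$$\Pi_1\ge(q+2+j)\Bigl(3-j+\frac{(1-j)q}{1+q}\Bigr).$$
The right side equals
$$(4-2j)q+6+j-j^2+\frac{(1-j^2)q}{1+q}\le5q+6+j,$$
and $\Pi_1\ge5q+6+j$ by (5). Hence $\Gamma\le0$. Together with Proposition 1, this proves the theorem. ∎

Lemma 1 also applies to the primitive relay channel. There, the receiver observes $J=S+Z$ together with an index $W=f(V)$ that takes at most $e^{nR_0}$ values.

**Theorem 2.** If $s_d\ge2+6s_r$, then for every $R_0\ge0$ the capacity of the Gaussian primitive relay channel is
$$\mathsf C(s_d+j_*s_r),\qquad j_*=\frac{(1+s_d)(e^{2R_0}-1)}{s_r+(1+s_d)e^{2R_0}}.$$

*Proof.* Given a code, define $j\in[0,1)$ by $\mathcal I(V;W\mid S)=-\log(1-j)$. Lemma 1 applies with $\gamma_1=1/N$ and gives
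$$\tfrac1nI(S;J,W)\le\mathsf C(s_d+js_r).\tag{8}$$
We also have
$$I(S;W\mid J)\le H(W)-H(W\mid S)\le nR_0-I(V;W\mid S),$$
and hence
$$\tfrac1nI(S;J,W)\le\mathsf C(s_d)+R_0+\tfrac12\log(1-j).\tag{9}$$
Bound (8) increases in $j$, bound (9) decreases in $j$, and the two agree at $j_*$. The converse follows from Fano's inequality.

Compress–forward [7], [8] achieves the single-letter rate $I(S;J,\hat V)$ whenever $I(V;\hat V\mid J)\le R_0$, for any test channel from $V$ to $\hat V$. For $R_0>0$, take $S\sim \mathrm N(0,Q)$ and let $\hat V$ be $V$ plus Gaussian noise of variance $(1-j_*)/j_*$. The rate is $\mathsf C(s_d+j_*s_r)$, and
$$I(V;\hat V\mid J)=-\tfrac12\log(1-j_*)+\mathsf C(s_d+j_*s_r)-\mathsf C(s_d)=R_0.$$
For $R_0=0$, direct transmission suffices. ∎

We return to the lookahead channel. Our last outer bound needs no fixed margin between the two links, but it restricts the relay power. For $0<P<P_*$, define
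$$\beta=\frac g{1+g},\qquad z=\frac N{(1+g)^2},\qquad c=\beta^2+z,$$
$$\omega=\frac\beta c,\qquad \theta=\frac{1-c}{1+Q},\qquad k=\frac{1+\omega Q}{1+Q}.$$
Since $g<N$, both $\omega$ and $k$ lie in $(0,1)$.

**Theorem 3.** Let $0<P<P_*$. If $c<1$ and
$$\frac{1-k}{\beta}\ge\frac2\theta+\frac{\beta^2(Q+c)}{cz},\tag{10}$$
then $C(P)=R_{\rm AF}(P)$. In particular, if $s_d>s_r$, this equality holds for all sufficiently small $P$.

*Proof.* Divide the output by $1+g$, so that
$$Y=S+\Xi+\varphi(V),\qquad \Xi=\beta U+\frac{Z}{1+g},\qquad \varphi(V)=\frac{f(V)-gV}{1+g}.$$
The noise $\Xi$ has variance $c$. Let
$$a=\langle\varphi(V),S\rangle,\quad b=\langle\varphi(V),U\rangle,\quad D=\|\varphi(V)\|^2,\quad t=Q-\|S\|^2\ge0.$$
The relay's power constraint is $\|\beta V+\varphi(V)\|^2\le\beta^2(1+Q)$, or
$$2(a+b)\le\beta t-D/\beta.\tag{11}$$

Following an idea of Ozarow [12], we introduce an auxiliary noisy variable. Let $V'=S+\Xi+Z'$, with independent $Z'\sim\mathrm N(0,(1-c)I)$. Then $(S,V')$ has the same law as $(S,V)$, and
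$$\mathcal I(Y;V')\le\mathcal H(V')-\mathcal H(Z')\le-\log\theta.$$
With $E=\theta V'-Z'$, we have
$$Y-(1-\theta)V'-k\varphi(V')=E+\varphi(V)-k\varphi(V').$$
Direct calculation, using $\mathsf E[Z'\mid S,V']=(1-c)(V'-S)$, gives
$$\|E\|^2=\theta(Q+c)-\theta^2t,$$
$$\langle E,\varphi(V)\rangle=\theta(a+\beta b),\qquad \langle E,\varphi(V')\rangle=\theta(a-Qb).$$

The standard Gaussian vectors $V-S$ and $V'-S$ have correlation $\beta>0$. They can therefore be represented as conditionally i.i.d. given a common Gaussian component. Hence $\langle\varphi(V),\varphi(V')\rangle\ge0$ and $\|\varphi(V)-k\varphi(V')\|^2\le2D$. From $\mathcal H(Y)=\mathcal I(Y;V')+\mathcal H(Y\mid V')$, we obtain
$$\mathcal H(Y)\le\log\bigl(Q+c-\theta t+2(1-k)a+2(\beta+kQ)b+2D/\theta\bigr).\tag{12}$$

For the conditional entropy,
$$\begin{aligned}
\mathcal H(Y\mid S)&=\log z+\mathcal I(U;Y\mid S)\\
&\ge\log z-\log\|U-\omega(Y-S)\|^2\\
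&=\log c-\log\Bigl(1-2\omega b+\frac{\beta^2D}{cz}\Bigr).
\end{aligned}\tag{13}$$

Let $\Gamma=\mathcal I(S;Y)-2R_{\rm AF}(P)$ as before, and note that $2R_{\rm AF}(P)=\log(1+Q/c)$. Subtract (13) from (12), and use $\log(1+x)\le x$ and the identity $\beta+kQ-\omega(Q+c)=1-k$. This gives
$$(Q+c)\Gamma\le-\theta t+2(1-k)(a+b)+\Bigl(\frac2\theta+\frac{\beta^2(Q+c)}{cz}\Bigr)D.$$
By (10) and (11), the right side is at most $((1-k)\beta-\theta)t$. This is nonpositive, because (10) implies $\theta\ge2\beta/(1-k)$. Hence $\Gamma\le0$.

Finally, $s_d>s_r$ means $N<1$. As $P\to0$, we have $\beta\to0$ and $c,z\to N$. The left side of (10) then diverges, while the right side stays bounded. ∎

*Remark 2.* For the noncausal relay, the low-power conclusion of Theorem 3 fails whenever $s_r>s_d$. For small $P>0$, decode–forward then attains the second term of (1), which exceeds $R_{\rm AF}(P)$.

*Remark 3.* A condition on the ratio $s_d/s_r$ alone would not suffice in Theorem 1. Fix $N$ and $0<P<N^2$, and let $Q\to0$. Then $R_{\rm AF}(P)/Q$ tends to a limit below $\frac12(1+1/N)$. Using the scheme during only a fraction $P/(2N^2)$ of the time, with correspondingly larger powers, attains $\frac12(1+1/N)$ in the limit.

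## V. Numerical examples and concluding remarks

Let $Q=\sigma_u^2=1$ and $N=0.1$, so that $s_r=1$, $s_d=10$, and $P_*=0.02$. Theorem 1 applies. The table expresses each rate $R$ as an effective signal-to-noise ratio $e^{2R}-1$.

| $P$ | Capacity | Cutset bound (1) |
|---|---|---|
| $0$ | 10 | 10 |
| $0.0008$ | 10.36 | 10.57 |
| $0.005$ | 10.76 | 11 |
| $0.0128$ | 10.96 | 11 |
| $\ge0.02$ | 11 | 11 |

With the same $s_r$ and $s_d$ and a digital link of half a bit per symbol, Theorem 2 gives $10+11/23\approx10.48$, against a cutset value of $11$.

For $Q=\sigma_u^2=1$, $N=0.25$, and $P=0.005$, Theorem 1 does not apply. The two sides of (10) are about $8.32$ and $5.24$, so Theorem 3 gives the capacity.

Under the stated conditions, the analog scheme that is optimal for amplifying a Gaussian state remains optimal when the codebook and the relay are designed jointly. Knowing its future observations then gives the relay no advantage.

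We do not claim that the constants in Theorems 1 and 2 are the best possible, and the capacity for general link strengths is not determined here. In particular, Theorem 2 does not cover the symmetric case $s_d=s_r$ studied in [9]. For a strictly causal relay that shares the transmitter's band, our outer bounds remain valid, but Proposition 1 does not apply.

## Appendix

### A. Relation between $I(S;J,W)$ and $I(V;W\mid S)$

We prove Lemma 1 by gradually exchanging the observation $J$ for a noisy view of a variable lying between $S$ and $V$. This exchange is a continuous counterpart of the Csiszár sum identity, which underlies auxiliary-variable converses such as [10]. Tracking conditional scores along a Gaussian path is also familiar from stability proofs for Gaussian inequalities [15]. The specific step here is to choose the path so that the one term of uncontrolled sign vanishes on its second segment and can be paid for on its first.

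The hypothesis gives $(q+2+j)(3-j)\le3q+6+j\le\Pi_1$, so $\varepsilon\ge0$. We may assume that $I(V;W\mid S)$ is finite. Translating $S$ by a constant vector, and the channel from $V$ to $W$ with it, changes no term of (4). We may therefore also assume $\|S\|^2=Q$.

*Auxiliary observations.* Write $U=U'+U''$ with independent $\mathrm N(0,\frac12I)$ components, and let $T=S+U'$. The variable $W$ is generated from $V$ using independent randomness. Let $B$ and $B'$ be standard Brownian motions in $\mathbb R^n$, independent of each other and of everything else. For $\gamma,\eta\ge0$, define
$$J_\gamma=\gamma S+B_\gamma,\qquad K_\eta=\eta T+B'_\eta,\qquad O=(J_\gamma,K_\eta,W).$$
For a random vector $A$, write $\tilde A=A-\mathsf E[A\mid O]$. Let $\mathsf M$ be the $2\times2$ Gram matrix of $(\tilde S,\tilde T)$, and let
$$m=\|T-\mathsf E[T\mid S,K_\eta,W]\|^2,\qquad \Phi(\gamma,\eta)=\mathcal I(S;O).$$

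We use the I–MMSE relation [13]. If $\|A\|<\infty$ and $B$ is independent of $(A,L)$, then
$$\frac{d}{d\gamma}\,\mathcal I(A;\gamma A+B_\gamma\mid L)=\|A-\mathsf E[A\mid\gamma A+B_\gamma,L]\|^2.$$
Since
$$I(S;K_\eta\mid J_\gamma,W)=I(T;K_\eta\mid J_\gamma,W)-I(T;K_\eta\mid S,W),$$
it follows that
$$d\Phi=\mathsf M_{11}\,d\gamma+(\mathsf M_{22}-m)\,d\eta.\tag{14}$$
Each mean square error here is continuous and monotone in each parameter, and hence jointly continuous. So (14) may be integrated along piecewise smooth paths. At the two ends of our path, we will use
$$\Phi(\gamma_1,0)=\mathcal I(S;J,W),\qquad \Phi(0,\eta)\le\mathcal I(S;T)\le\log(1+2Q).\tag{15}$$

*Monotonicity of $\chi$.* The vector $qS-B_\gamma=(q+\gamma)S-J_\gamma$ has squared norm $q+\gamma$. Hence
$$\chi(\gamma)=\|\mathsf E[qS-B_\gamma\mid J_\gamma]\|^2.\tag{16}$$
For $\gamma'>\gamma$, the increment $B_{\gamma'}-B_\gamma$ is independent of $J_\gamma$, and $J_{\gamma'}$ is a sufficient statistic of $(J_\gamma,J_{\gamma'})$ for $S$. The conditional mean in (16) at $\gamma$ is thus a projection of the one at $\gamma'$. Therefore $\chi$ is nondecreasing. This is a form of the single-crossing property of [14].

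*Gaussian reference values.* Let $\kappa=2j/(2-j)\in[0,2)$ and
$$\Lambda=\begin{bmatrix}q+\gamma+2&-2\\-2&2+\eta+\kappa\end{bmatrix},\qquad p=\frac1{2+\eta+\kappa},\qquad \Pi=q+\gamma+2-4p.$$
The entries of $\Sigma=\Lambda^{-1}$ are
$$\Sigma_{11}=\frac1\Pi,\qquad\Sigma_{12}=\frac{2p}\Pi,\qquad\Sigma_{22}=p+\frac{4p^2}\Pi.$$
At $(\gamma,\eta)=(\gamma_1,0)$, we have $p=p_1:=(2-j)/4$ and $\Pi=\Pi_1$. Since $dp=-p^2d\eta$,
$$d\log\Pi=\Sigma_{11}\,d\gamma+(\Sigma_{22}-p)\,d\eta.\tag{17}$$

*Exact error formulas.* Define
$$\Omega=2\,\mathsf E[U''\mid T,W],\qquad G=\kappa T+\Omega,\qquad\delta=\|\Omega\|^2-\kappa.$$
None of these depends on $(\gamma,\eta)$. Given $T$, the pair $(U'',W)$ is independent of $(S,B,B')$. Consequently,
$$\Omega=2\,\mathsf E[U''\mid S,T,W,B,B'],\qquad \mathsf E[\Omega\mid S,T,B,B']=0.\tag{18}$$
Let
$$\begin{aligned}
\xi_1&=qS-B_\gamma-2U'=\Lambda_{11}S+\Lambda_{12}T-J_\gamma,\\
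\xi_2&=2U'-B'_\eta-\Omega=\Lambda_{21}S+\Lambda_{22}T-K_\eta-G.
\end{aligned}\tag{19}$$
The Gaussian vector $2U'-B'_\eta-2U''$ is uncorrelated with $U$, with $\eta U'+B'_\eta$, and with $B_\gamma$. It is therefore independent of $(S,O)$. By (18), this implies
$$\mathsf E[\xi_2\mid S,O]=0.\tag{20}$$
The first expressions in (19), together with (18), give
$$\|\xi_1\|^2=\Lambda_{11},\quad\langle\xi_1,\xi_2\rangle=\Lambda_{12},\quad\|\xi_2\|^2=\Lambda_{22}+\delta,\quad\langle\xi_2,G\rangle=-\delta.\tag{21}$$

Introduce the four quantities
$$\hat\chi=\|\mathsf E[\xi_1\mid O]\|^2,\qquad x=\langle\xi_1,\tilde G\rangle,$$
$$v=\|\tilde G\|^2,\qquad v_0=\|G-\mathsf E[G\mid S,K_\eta,W]\|^2.$$
Given $S$, the observation $J_\gamma$ is irrelevant to $G$, so $v_0\le v\le\|G\|^2<\infty$. Moreover, $v_0$ is nonincreasing in $\eta$, and hence nondecreasing in $p$.

Subtracting conditional means given $O$ in (19) yields
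$$\Lambda\begin{bmatrix}\tilde S\\ \tilde T\end{bmatrix}=\begin{bmatrix}\tilde\xi_1\\ \xi_2+\tilde G\end{bmatrix}.$$
Taking Gram matrices and using (20) and (21), we obtain
$$\mathsf M=\Sigma+\Sigma\Delta\Sigma,\qquad\Delta=\begin{bmatrix}-\hat\chi&x\\x&v-\delta\end{bmatrix}.\tag{22}$$
Subtracting instead the conditional mean given $(S,O)$ in the second line of (19) yields
$$T-\mathsf E[T\mid S,O]=p\bigl(\xi_2+G-\mathsf E[G\mid S,O]\bigr),$$
so that
$$m=p+p^2(v_0-\delta).\tag{23}$$
Since $d\Sigma=-\Sigma\,d\Lambda\,\Sigma$, equations (14), (17), (22), and (23) combine to
$$d\bigl(\Phi-\log(Q\Pi)\bigr)=\hat\chi\,d\Sigma_{11}-2x\,d\Sigma_{12}-(v-\delta)\,d\Sigma_{22}+(v_0-\delta)\,dp.\tag{24}$$

*Information about the relay noise.* By the chain rule,
$$\mathcal I(V;W\mid S)=\mathcal I(T;W\mid S)+\mathcal I(V;W\mid T).$$
For every $\eta$, the first term is at least
$$\mathcal I(K_\eta;W\mid S)=\mathcal I(T;K_\eta\mid S)-\mathcal I(T;K_\eta\mid S,W).$$
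Letting $\eta\to\infty$ and using the I–MMSE relation and (23), we get
$$\mathcal I(T;W\mid S)\ge\int_0^\infty\Bigl(\frac1{2+\eta}-m\Bigr)d\eta=\log\Bigl(1+\frac\kappa2\Bigr)+\delta p_1-\int_0^{p_1}v_0\,dp.$$
For the second term,
$$\mathcal I(V;W\mid T)\overset{(a)}\ge-\log\Bigl(1-\frac{\|\Omega\|^2}2\Bigr)\overset{(b)}\ge-\log\Bigl(1-\frac\kappa2\Bigr)+\frac{\delta}{2-\kappa},$$
where (a) is the maximum entropy bound for $U''$ given $(T,W)$, and (b) follows from convexity. Adding the two bounds gives
$$\mathcal I(V;W\mid S)+\log(1-j)\ge\frac{4p_1^2}{1-j}\,\delta-\int_0^{p_1}v_0\,dp.\tag{25}$$

*Choice of the path.* Let $q_2=q+2$. Parametrize the path by $p\in(0,p_1]$, with
$$\Pi(p)=\max\{q_2-4p,\ \Pi_1p/p_1\}.$$
This determines $\eta\ge0$ and $\gamma=\Pi-(q_2-4p)\ge0$. The two expressions in the maximum agree at some $p_0\in(0,p_1)$.

* On the first segment, $p\le p_0$, we have $\gamma=0$.
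* On the second segment, $p\ge p_0$, the entry $\Sigma_{12}=2p_1/\Pi_1$ is constant.

The path ends at $(\gamma_1,0)$. By (15), the limit superior of $\Phi-\log(Q\Pi)$ as $p\to0$ is at most zero. All coefficients in (24) are bounded along the path.

Let
$$\Theta=\mathcal I(S;J,W)-\log(Q\Pi_1)-\lambda\bigl[\mathcal I(V;W\mid S)+\log(1-j)\bigr].$$
Integrate (24) and subtract $\lambda$ times (25). The terms in $\delta$ cancel, because $\int d(\Sigma_{22}-p)=4p_1^2/\Pi_1=4\lambda p_1^2/(1-j)$. What remains is
$$\Theta\le\int\bigl[\hat\chi\,d\Sigma_{11}-2x\,d\Sigma_{12}-v\,d\Sigma_{22}+(1+\lambda)v_0\,dp\bigr].\tag{26}$$

*First segment.* Here $\xi_1=q_2S-2T$. Let $\xi^0=\mathsf E[\xi_1\mid T]$. Since $(S,2T)$ has the law of $(S,J_2)$, equation (16) gives $\|\xi^0\|^2=\chi(2)$. The Markov chain $S\to T\to(K_\eta,W)$ gives $\mathsf E[\xi_1\mid T,O]=\xi^0$.

The vector $\tilde G$ is a function of $(T,O)$ and is orthogonal to all functions of $O$. Therefore
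$$x=\langle\xi^0-\mathsf E[\xi^0\mid O],\tilde G\rangle,$$
and by the Cauchy–Schwarz inequality,
$$2|x|\le2\sqrt{v\,(\chi(2)-\hat\chi)}\le\frac v2+2\bigl(\chi(2)-\hat\chi\bigr).$$
On this segment, $0\le d\Sigma_{11}=(2/q_2)\,d\Sigma_{12}\le d\Sigma_{12}$. Hence
$$\hat\chi\,d\Sigma_{11}-2x\,d\Sigma_{12}\le\Bigl(2\chi(2)+\frac v2\Bigr)d\Sigma_{12}.\tag{27}$$
The entry $\Sigma_{12}$ increases from $0$ to $2p_1/\Pi_1$, so the term in $\chi(2)$ integrates to $(2-j)\chi(2)/\Pi_1$.

*Second segment.* Here $d\Sigma_{12}=0$, so $x$ does not contribute. Let $\bar\eta=2\eta/(2+\eta)$. Then
$$\mathsf E[\xi_1\mid S,J_\gamma,K_\eta]=(q+\gamma+\bar\eta)S-\Bigl(J_\gamma+\frac{2K_\eta}{2+\eta}\Bigr).$$
The vector in the last parentheses has, jointly with $S$, the law of $J_{\gamma+\bar\eta}$. Projecting onto functions of this vector and using (16) gives $\hat\chi\ge\chi(\gamma+\bar\eta)$. Furthermore,
$$\gamma+\bar\eta=\Pi-q-\Bigl(\frac4{2+\eta}-\frac4{2+\eta+\kappa}\Bigr)\ge\Pi-q-j,$$
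because the difference in parentheses is nonincreasing in $\eta$ and equals $j$ at $\eta=0$. Thus $\hat\chi\ge\chi(2)$ whenever $\Pi\ge q_2+j$.

Along this segment, $\Pi$ increases from a value below $q_2$ to $\Pi_1>q_2+j$. Since $\hat\chi\ge0$ and $\Sigma_{11}=1/\Pi$,
$$\int_{p_0}^{p_1}\hat\chi\,d\Sigma_{11}\le-\chi(2)\Bigl(\frac1{q_2+j}-\frac1{\Pi_1}\Bigr).\tag{28}$$

*Remaining terms.* Substituting (27) and (28) into (26) gives
$$\Theta\le-\varepsilon\chi(2)-\int v\,d\bigl(\Sigma_{22}-\tfrac12\Sigma_{12}\bigr)+(1+\lambda)\int v_0\,dp.$$
The function $\Sigma_{22}-\frac12\Sigma_{12}$ equals $(q_2-1)p/(q_2-4p)$ on the first segment. On the second, it is affine with slope $1+4p_1/\Pi_1$. It is increasing on both, so $v\ge v_0$ yields
$$\Theta\le-\varepsilon\chi(2)-\int_0^{p_1}v_0\,d\Psi,\qquad \Psi(p)=\Sigma_{22}-\tfrac12\Sigma_{12}-(1+\lambda)p.$$
We have $\Psi(0)=0$ and
$$\Psi(p_1)=\frac{p_1}{\Pi_1}\bigl(4p_1-1-(1-j)\bigr)=0.$$
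On the second segment, $\Psi$ has slope $4p_1/\Pi_1-\lambda=1/\Pi_1>0$, so it is nonpositive there. On the first segment, it is convex and nonpositive at both ends. Hence $\Psi\le0$ throughout.

Since $v_0$ is bounded and nondecreasing in $p$, integration by parts gives
$$-\int_0^{p_1}v_0\,d\Psi=\int_0^{p_1}\Psi\,dv_0\le0.$$
Therefore $\Theta\le-\varepsilon\chi(2)\le-\varepsilon\chi(1)$, which is (4). ∎
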